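# Rare Rule Mistakes: A Sharp Threshold for Rule Evolution in Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Weidenholzer and Zhang (2025) let $n$ firms revise, with inertia, both their actions and the rules that choose them. Action mistakes have probability $\varepsilon$ and rule mistakes probability $\varepsilon^\eta$. For $\eta>1$ they find that in a concave Cournot market each rule survives with the outcome it would produce alone, and they state an extension to aggregative games. We determine how far this property goes under their principles of rule revision. It holds for all finite games and all finite sets of one-period-memory rules if and only if $\lfloor\eta\rfloor+\lceil\eta\rceil\ge n+1$. For imitation and best response, with $\eta>1$, it holds throughout their aggregative class if and only if $\lfloor\eta\rfloor+\lceil\eta\rceil\ge n$. The second lower bound comes from finite Cournot games with a unique pure Nash equilibrium, non-concave demand and non-convex costs. For $n\ge3$ that equilibrium can even be absent in the long run for every $\eta\ge1$, so the stated extension is false.

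## 1 Introduction

A behavioral rule is usually studied on its own: everybody follows it, and one asks where play settles when mistakes are rare. If agents can also change their rules, one may hope to combine these separate analyses. The population would spend some time with each rule and, during that time, behave as the analysis of that rule predicts. We call this *superposition* and ask how rare changes of rule must be for it to hold.

We pose the question in the model of Ding, Weidenholzer and Zhang (2025), henceforth DWZ. Firms adopt only rules that are in use, and the rules of the firms with the best profit records are adopted with positive probability. Mistakes occur with probability $\varepsilon$ in action choice and $\varepsilon^\eta$ in rule choice.

The benchmark is Cournot oligopoly with concave demand and convex costs. Best response alone leads to the Nash outcome, and imitation alone to the Walrasian outcome. DWZ find that these are the two long-run equilibria when $\eta>1$, while further outputs appear at $\eta=1$. The boundary for superposition is thus $\eta=1$, whatever the number of firms. Their Proposition 3 asserts the same prediction for $\eta>1$ in strictly quasi-submodular aggregative games with a unique pure Nash equilibrium.

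We show that the general boundary lies at about $n/2$. Above it, superposition holds in every finite game, for any finite set of rules that depend only on the last action profile. Two profiles differ in at most $n$ coordinates, so they can be made to meet with about $n/2$ mistakes each. A population therefore forgets its starting point within about $\varepsilon^{-n/2}$ periods, whereas a rule stays in use for about $\varepsilon^{-\eta}$ periods.

This crude count turns out to be exact. In DWZ's aggregative class it can be reduced by one mistake and no more. We construct Cournot games, without the curvature assumptions, in which best responders would eventually find the unique Nash equilibrium but are displaced before they do. Imitators then return the market to the Walrasian outcome, and the next generation of best responders starts afresh. In other Cournot games the Nash equilibrium never appears. On unevenly spaced output sets it can appear for intermediate values of $\eta$ only.

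### Related literature

Rule evolution with rare mistakes was studied by Juang (2002) in coordination games and by Juang and Sabourian (2021) with payoff-dependent mistakes. Schipper (2009) considers fixed groups of imitators and best responders in Cournot oligopoly. Our closest source is DWZ. The use of inertia to let a new rule spread, which drives Lemma 1 below, comes from their Lemma 5.

That imitation alone selects Walrasian behavior is due to Vega-Redondo (1997), with extensions by Schipper (2004) and Alós-Ferrer and Ania (2005). The corresponding half of DWZ's extension for $\eta>1$ is correct. The other half needs convergence of best responses, for which Kukushkin (2004) and Dubey, Haimanko and Zapechelnyuk (2006) give sufficient conditions. Those conditions concern a player's choice at a fixed aggregate of the *opponents'* actions. Quasi-submodularity compares actions at a fixed *total* and does not imply them. It is known that Cournot games may lack pure equilibria (Novshek, 1985) and that better replies may miss a unique equilibrium (Dindoš and Mezzetti, 2006). Our constructions also control the number of mistakes needed to enter and leave each cycle.

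Lemma 2 is a two-rate variant of Doeblin's coupling argument. The dependence of outcomes on the time scale is the metastability of Freidlin and Wentzell (1984). We also use the radius–coradius reasoning of Ellison (2000) and the product potential for Cournot games in Monderer and Shapley (1996).

Section 2 sets out the model, Section 3 states the results and Section 4 concludes. The proofs are in Appendices A and B.

## 2 The model

### 2.1 The base game

There are $n\ge2$ firms with a common finite action set $S$ and payoffs $\pi_i:S^n\to\mathbb R$. Nash equilibria are always in pure strategies of this finite game. We give a name to the class considered in Appendix B of DWZ.

**Definition 1.** A game is *admissible* if $S\subset\mathbb R$, payoffs have the form $\pi_i(x)=\tilde\pi(x_i,g(x))$ with $g$ symmetric and strictly increasing, and the following hold.

1. The game is strictly quasi-submodular: for $s<s'$ and $\tau<\tau'$, the inequality $\tilde\pi(s',\tau')\ge\tilde\pi(s,\tau')$ implies $\tilde\pi(s',\tau)>\tilde\pi(s,\tau)$.
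2. There is an aggregate-taking strategy $s^*$, that is, a maximizer of $\tilde\pi(\cdot\,,g(s^*,\dots,s^*))$.
3. There is a unique Nash equilibrium, and it differs from $(s^*,\dots,s^*)$.

A *Cournot game* has payoffs $q_ip(Q)-c(q_i)$, where $Q$ is total output, $p$ is positive and strictly decreasing, and $c$ is strictly increasing. No curvature is assumed. Such a game is strictly quasi-submodular. The games of Propositions 2 and 4 also have the following property.

**(W)** At every feasible price, a larger output earns a strictly larger profit.

Under (W) the largest output is the aggregate-taking, or Walrasian, quantity.

### 2.2 The dynamic process

A *rule* assigns to each firm and each previous action profile a distribution over $S$. Firms choose from a finite set $\mathcal R$ of at least two rules. The rule $BR$ puts positive probability on exactly the best responses to the previous profile. The rule $IM$ puts positive probability on exactly the actions of the firms that earned most.

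In each period every firm first revises its rule with probability $\gamma\in(0,1)$. It then updates its action with probability $\theta\in(0,1)$, using its current rule. A firm's *record* is its average payoff since its last rule revision, over at most the last $M\ge1$ periods. Firms may use different criteria for rule revision, provided these satisfy DWZ's two principles.

- **No-Birth.** Only rules currently in use are adopted.
- **Survival-of-the-Fittest.** The rule of any firm with the highest record is adopted with positive probability.

### 2.3 Mistakes and long-run equilibria

With probability $\varepsilon$ an updating firm draws its action from a fixed distribution with full support. With probability $\varepsilon^\eta$, where $\eta\ge1$, a revising firm draws its rule in the same way. All draws are independent. The resulting finite Markov chain has a unique invariant distribution $\mu_\varepsilon$. As $\varepsilon\to0$, it converges to an invariant distribution $\mu^*$ of the chain without mistakes (Young, 1993). The states in the support of $\mu^*$ are the *long-run equilibria*.

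For $\rho\in\mathcal R$, let
$$Z_\rho(\eta)=\{x\in S^n:\ \mu^*(\text{all firms use }\rho\text{ and the profile is }x)>0\}.$$
Let $A_\rho$ be the transition matrix on $S^n$, including action mistakes, when all firms use $\rho$ forever. Let $Z_\rho^0$ be the support of its limit invariant distribution.

**Definition 2.** *Superposition* holds at $\eta$ if $Z_\rho(\eta)=Z_\rho^0$ for every $\rho\in\mathcal R$.

Proposition 3 of DWZ concerns admissible games with $\mathcal R=\{BR,IM\}$. For $\eta>1$ it states that $Z_{BR}(\eta)$ consists of the Nash equilibrium and $Z_{IM}(\eta)$ of $(s^*,\dots,s^*)$. For $\eta=1$ it states that both sets contain the Nash equilibrium.

## 3 Results

All results hold for every $\gamma$, $\theta$ and $M$ and for all criteria satisfying the two principles. We write
$$d(\eta)=\lfloor\eta\rfloor+\lceil\eta\rceil .$$
The first lemma shows that the survival of a rule does not depend on its merits.

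**Lemma 1.** *States in which firms use different rules have total probability $O(\varepsilon^\eta)$. For every $\rho\in\mathcal R$, we have $\mu^*(\text{all firms use }\rho)>0$.*

A highest-earning firm may adopt any rule by mistake and be copied before it acts on that rule. What remains to be determined is how firms behave while a rule is in use.

**Lemma 2.** *Suppose there are $T\ge1$, $C>0$ and $k,k'\ge0$ such that for any two profiles $y,y'$ some profile $z$ satisfies*
$$A_\rho^T(y,z)\ge C\varepsilon^{k}\quad\text{and}\quad A_\rho^T(y',z)\ge C\varepsilon^{k'}$$
*for all small $\varepsilon$. If $k<\eta$ and $k'\le\eta$, then $Z_\rho(\eta)=Z_\rho^0$.*

Only one of the two inequalities on $\eta$ has to be strict. This is what settles the boundary cases in the next result.

**Proposition 1.**

1. *In any game and for any $\mathcal R$, superposition holds if $d(\eta)\ge n+1$.*
2. *In any game with $BR\in\mathcal R$, we have $Z_{BR}(\eta)=Z_{BR}^0$ if $d(\eta)\ge n$.*
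3. *In an admissible game with $IM\in\mathcal R$, we have $Z_{IM}(\eta)=Z_{IM}^0=\{(s^*,\dots,s^*)\}$ if $\eta>1$.*

Best response saves one mistake because it ignores the firm's own previous action. If the Nash equilibrium is the only recurrent class of best response without mistakes, Lemma 2 applies with $k=k'=0$. Under this additional hypothesis DWZ's conclusion for $\eta>1$ follows.

From now on $\mathcal R=\{BR,IM\}$. Our Cournot constructions have the following structure.

**Definition 3.** A *ladder* in an admissible game consists of integers $0=t_1<\dots<t_L\le n/2$, with $L\ge2$, and disjoint nonempty blocks $S_1,\dots,S_L\subset S$, with $s^*\notin S_2\cup\dots\cup S_L$. For each $l$ we require:

- **(L1)** If at least $t_l$ opponents play in $S_l$, all best responses lie in $S_l\cup\dots\cup S_L$.
- **(L2)** If a best response lies in $S_l$, at least $t_l$ opponents play outside $\{s^*\}\cup S_1\cup\dots\cup S_{l-1}$.

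Put $h_l=t_{l+1}$ if $l<L$ and $t_{l+1}<n/2$, and $h_l=\infty$ otherwise.

**Lemma 3.** *Consider an admissible game with a ladder and let $\eta>1$. Then $Z_{BR}(\eta)\subset\bigcup_l S_l^n$, and $Z_{BR}(\eta)$ meets $S_l^n$ if and only if $t_l\le\eta\le h_l$.*

Best responders who take over from imitators start in the first block. They need about $\varepsilon^{-t_l}$ periods to reach block $l\ge2$, so $\eta$ determines how far they climb. The next result builds a two-block ladder on an equally spaced grid.

**Proposition 2.** *Let $1\le t\le n-1$ and $\nu\ge8n+2$ be integers. There is an admissible Cournot game on $\{0,1,\dots,\nu\}$, with strict Nash equilibrium $(1,\dots,1)$ and Walrasian quantity $\nu$, that has the following properties.*

1. *If $t\le n/2$ and $\eta>1$, the Nash equilibrium belongs to $Z_{BR}(\eta)$ if and only if $\eta\ge t$. Some other profile belongs to $Z_{BR}(\eta)$ if and only if $\eta\le t$ or $t=n/2$.*
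2. *If $t>n/2$ and $\eta\ge1$, every firm produces at least $\nu-2$ in every long-run equilibrium.*

For each $n\ge3$, part 2 contradicts both parts of DWZ's Proposition 3. Part 1 supplies the Cournot lower bound in our main result.

**Proposition 3.** *Fix $n\ge2$.*

1. *For $\eta\ge1$, superposition holds for all games and all rule sets if and only if $d(\eta)\ge n+1$. Otherwise it fails in a symmetric two-action game with $\mathcal R=\{BR,IM\}$.*
2. *For $\eta>1$ and $\mathcal R=\{BR,IM\}$, superposition holds in all admissible games if and only if $d(\eta)\ge n$. Otherwise it fails in a Cournot game from Proposition 2.*

The condition in part 2 reads $\eta\ge n/2$ for even $n$ and $\eta>(n-1)/2$ for odd $n$. Hence $\eta>1$ guarantees superposition in admissible games exactly when $n\le3$.

Below the threshold, making rule mistakes rarer can first bring in the Nash equilibrium and then remove it again.

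**Proposition 4.** *Take integers $0=t_1<\dots<t_L\le n/2$, with $L\ge2$, and any $l^*\in\{1,\dots,L\}$. There is an admissible Cournot game on a finite, possibly unevenly spaced, output set that has a ladder with these thresholds and whose Nash quantity forms the block $S_{l^*}$.*

*In particular, for any integers $1\le a<b<n/2$ there is such a game in which, for $\eta>1$, the Nash equilibrium is played in a long-run equilibrium if and only if $a\le\eta\le b$.*

**Remark.** The thresholds $0,1,\dots,\lfloor n/2\rfloor$ give a single game with a different prediction on each of the intervals $(1,2),(2,3),\dots,(\lfloor n/2\rfloor,\infty)$.

The following small example shows the mechanism of Proposition 2(2).

**Example.** Let $n=3$ and $S=\{1,2,3,4\}$, with costs $1,2,12,13$. Let the prices at $Q=3,\dots,12$ be $60,19,18,17,16,12,11,8,7,6$. The table gives profits, with best responses in bold.

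| Opponents' output | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $q=1$ | **59** | 18 | 17 | 16 | 15 | 11 | 10 |
| $q=2$ | 36 | 34 | 32 | 30 | **22** | **20** | **14** |
| $q=3$ | 42 | 39 | **36** | 24 | 21 | 12 | 9 |
| $q=4$ | 55 | **51** | 35 | **31** | 19 | 15 | 11 |

The unique Nash equilibrium is $(1,1,1)$ and the Walrasian quantity is $4$. Output $1$ is the least profitable at every price, so neither rule prescribes it unless two firms already produce it. Reaching the equilibrium from $\{2,3,4\}^3$ takes two mistakes, while leaving it takes one. Output $1$ therefore never occurs in a long-run equilibrium.

## 4 Conclusion

Under No-Birth, Survival-of-the-Fittest and inertia, every rule survives. Whether each rule also keeps its usual prediction depends on the rarity of rule mistakes. In the worst case one rule mistake must be about as rare as simultaneous action mistakes by half of the population. Quasi-submodularity and uniqueness of equilibrium barely relax this requirement.

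Our examples do not contradict DWZ's result for concave demand and convex costs. They show that these assumptions cannot both be dropped. We have not treated rules with longer memory. Nor have we described every way in which the prediction can vary with $\eta$ below the threshold.

## Appendix A: Main proofs

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for all small $\varepsilon$, with $C$ independent of $\varepsilon$. The *frequency* of an event is its probability per period in the stationary process.

**Proof of Lemma 1.** Let $G_\rho$ be the set of states in which all firms use $\rho$. By No-Birth, the process leaves $G_\rho$ only through a rule mistake. It does so with a probability $\kappa_\rho$ that is independent of the state and satisfies $\varepsilon^\eta\lesssim\kappa_\rho\lesssim\varepsilon^\eta$. From any state, with probability $\gtrsim1$, all firms revise and copy one firm with the highest record. Equating the frequencies of entering and leaving the states with mixed rules gives the first claim.

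From any state in $G_{\rho'}$ with $\rho'\ne\rho$, consider the following *takeover path*, along which nobody updates an action. For $M$ periods nobody revises, after which all records equal current payoffs. A firm with the highest payoff then adopts $\rho$ by mistake. In the next period all other firms copy it, as Survival-of-the-Fittest allows. This path has probability $\gtrsim\varepsilon^\eta$. Hence
$$\kappa_\rho\,\mu_\varepsilon(G_\rho)\gtrsim\varepsilon^\eta\bigl(1-\mu_\varepsilon(G_\rho)-O(\varepsilon^\eta)\bigr),$$
and so $\mu_\varepsilon(G_\rho)\gtrsim1$. ∎

**Proof of Lemma 2.** Write $A=A_\rho$ and $\kappa=\kappa_\rho$. Let $m(y)$ be the stationary probability of being in $G_\rho$ with profile $y$. Let $e(y)$ be the frequency of entering $G_\rho$ with profile $y$. Stationarity gives $m=(1-\kappa)mA+e$. Therefore
$$m=\sum_{s\ge0}(1-\kappa)^s eA^s,\qquad \sum_y e(y)=\kappa\,\mu_\varepsilon(G_\rho).$$
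Fix a profile $x$ and define
$$\psi(y)=\kappa\sum_{s\ge0}(1-\kappa)^sA^s(y,x).$$
Then $m(x)/\mu_\varepsilon(G_\rho)$ is an average of $\psi$, with weights proportional to $e$. If $\lambda_\varepsilon$ is the invariant distribution of $A$, then $\lambda_\varepsilon(x)=\sum_y\lambda_\varepsilon(y)\psi(y)$ is also an average of $\psi$.

Splitting the series after $T$ terms gives
$$(1-T\kappa)A^T\psi\le\psi\le T\kappa+A^T\psi .$$
Let $\psi$ attain its maximum $\psi^+$ at $y$ and its minimum $\psi^-$ at $y'$, and take $z$ as in the hypothesis. Then
$$A^T\psi(y)\le\psi^+-C\varepsilon^k(\psi^+-\psi(z)),\qquad A^T\psi(y')\ge\psi^-+C\varepsilon^{k'}(\psi(z)-\psi^-).$$
Combining the last two displays yields
$$\psi^+-\psi(z)\lesssim\varepsilon^{\eta-k},\qquad \psi(z)-\psi^-\lesssim\varepsilon^{\eta-k'}\psi^- .$$
Since $k'\le\eta$, we get $\psi^+\lesssim\psi^-+\varepsilon^{\eta-k}$. Since $k<\eta$, one average of $\psi$ tends to zero if and only if every average does. By Lemma 1, $m(x)\to0$ if and only if $\lambda_\varepsilon(x)\to0$. ∎

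**Proof of Proposition 1.** (1) Put $k=\min\{\lceil\eta\rceil-1,n\}$ and $k'=n-k$. Then $k<\eta$ and $k'\le\eta$. From $y$, let the first $k$ firms err to their actions in $y'$. From $y'$, let the other $k'$ firms err to their actions in $y$. If all remaining firms are inert, the resulting profiles coincide. Lemma 2 applies with $T=1$.

(2) Apply the same construction to the first $n-1$ firms. The resulting profiles differ at most in the action of firm $n$. In a second period let firm $n$ alone update, choosing the same best response in both cases. Lemma 2 applies with $T=2$.

(3) Consider a profile in which exactly two actions, $s^*$ and $s$, are played. Its aggregate is above $g(s^*,\dots,s^*)$ if $s>s^*$ and below it if $s<s^*$. In both cases quasi-submodularity implies that $s^*$ earns strictly more.

From any profile, imitators reach $(s^*,\dots,s^*)$ in three periods with at most one mistake. All copy the same action, one firm errs to $s^*$, and all copy it. Moving on to another absorbing profile takes at least two mistakes. Thus $Z_{IM}^0=\{(s^*,\dots,s^*)\}$, as in Vega-Redondo (1997), and Lemma 2 applies with $k=k'=1$. ∎

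**Proof of Lemma 3.** Put $r_l=t_{l+1}$ for $l<L$ and $r_L=n-t_L$. Note that $r_l\le n-t_l$.

*Step 1: best responses.* We use three facts.

(a) If fewer than $r_l$ firms play outside $S_l$, all best responses lie in $S_l$. Each firm has at least $n-r_l\ge t_l$ opponents in $S_l$, so (L1) applies, and (L2) excludes higher blocks.

(b) Let $l<L$. If, starting in $S_l^n$, exactly $t_{l+1}$ firms move into $S_{l+1}$, then the best responses of the others lie in $S_{l+1}$. If $t_L=n/2$ and, starting in $S_L^n$, exactly $n/2$ firms move into $S_{L-1}$, then the best responses of the others lie in $S_{L-1}$. Both claims follow from (L1) and (L2). In the second case each of the others has only $t_L-1$ opponents in $S_L$.

(c) From any profile, best responders can reach $\bigcup_lS_l^n$ within $L+1$ periods without mistakes. First let all update, so that every action lies in a block. Let $S_l$ be the highest block in use. If at least $t_l$ firms use it, let the others update, and they join it. Otherwise let its users update. They move to lower blocks, and we repeat.

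*Step 2: flows.* Let $H_0$ be the set of states in which all firms use $IM$ and play $s^*$. For $l\ge1$, let $H_l$ be the set in which all use $BR$ and play in $S_l$. Put $H=\bigcup_{l\ge0}H_l$ and $w_l=\mu_\varepsilon(H_l)$. By (a) and (c), the states of $G_{BR}\setminus H$ are transient without mistakes. Lemma 1 and Proposition 1(3) then give
$$\mu^*(H)=1,\qquad w_0\gtrsim1,\qquad w_1+\dots+w_L\gtrsim1 .$$
This proves the inclusion in the lemma.

An *excursion* runs from one visit to $H$ to the next. Let $J(l,l')$ be the frequency of excursions from $H_l$ to $H_{l'}$. By stationarity, the flow $J$ into any set of indices equals the flow out of it. Write $J_l$ for this common value for the set $\{l\}$.

Consider an excursion from $H_l$ with $l\ge1$, up to the first change of rule. By (c), from each state its expected remaining length is bounded. Hence it contains $k$ or more action mistakes with probability $O(\varepsilon^k)$, and a change of rule occurs with probability $O(\varepsilon^\eta)$. By (a) and (b),
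$$J_l\lesssim(\varepsilon^{r_l}+\varepsilon^\eta)\,w_l\qquad(l\ge1),\tag{A.1}$$
$$J(l,l+1)\gtrsim\varepsilon^{t_{l+1}}w_l\quad(1\le l<L),\qquad J(L,L-1)\gtrsim\varepsilon^{n/2}w_L\quad\text{if }t_L=n/2.\tag{A.2}$$

*Step 3: changes of rule.* A *spell* begins when some firm abandons a rule used by all, and ends as soon as all firms again use one rule. Spells have frequency $O(\varepsilon^\eta)$ and bounded expected length. In particular $J_0\lesssim\varepsilon^\eta$.

Call a spell *regular* if it begins from a state in $H$ and contains no action mistake. Since $\mu_\varepsilon(H)\to1$, irregular spells have frequency $o(\varepsilon^\eta)$. A second spell within one excursion is always irregular. Among excursions without irregular spells, there are two cases in which a spell occurs.

- The spell begins in $H_l$ with $l\ge1$. During it both rules prescribe actions in $S_l$, so the excursion ends in $H_l$ or $H_0$.
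- The spell begins in $H_0$. During it both rules prescribe actions in $\{s^*\}\cup S_1$. If $IM$ prevails, the excursion ends in $H_0$. If $BR$ prevails, it ends in $H_1$ unless a further action mistake occurs, which has probability $O(\varepsilon)$.

The takeover path of Lemma 1 produces regular spells in both directions. Therefore
$$J(0,1)\gtrsim\varepsilon^\eta,\qquad \varepsilon^\eta w_l\lesssim J(l,0)+o(\varepsilon^\eta)\quad(l\ge1).\tag{A.3}$$

Now consider an excursion without a spell from $H_{l'}$ to $H_l$, where $1\le l'<l$. If no firm best responds into $S_l\cup\dots\cup S_L$, all $n$ firms must err. Otherwise, when this first happens, (L2) requires $t_l$ firms outside $\{s^*\}\cup S_1\cup\dots\cup S_{l-1}$, and each of them got there by mistake. Together with the two cases above, this gives
$$J(l',l)\lesssim\varepsilon^{t_l}+o(\varepsilon^\eta)\qquad(0\le l'<l,\ l\ge2).\tag{A.4}$$

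*Step 4: blocks that vanish.* Let $U=\{l\ge1:t_l>\eta\}$. By (A.4) the flow into $U$ is $o(\varepsilon^\eta)$. The flow out is the same, so (A.3) gives $w_l\to0$ for $l\in U$.

Next suppose $\eta>h_l$, so that $t_{l+1}<\min\{\eta,n/2\}$. Every $l'>l$ has $r_{l'}\ge t_{l+1}+1$. Balancing the flows for $\{1,\dots,l\}$ and using (A.1) and (A.2) gives
$$\varepsilon^{t_{l+1}}w_l\lesssim\varepsilon^\eta+\varepsilon^{t_{l+1}+1}.$$
Thus $w_l\to0$.

*Step 5: blocks that persist.* We claim that $J_l\gtrsim\varepsilon^\eta$ whenever $t_l\le\eta$. For $l=1$ this follows from (A.3). For $l\ge2$, (A.2), (A.1) and induction give
$$J_l\ge J(l-1,l)\gtrsim\varepsilon^{t_l}w_{l-1}\gtrsim J_{l-1}\gtrsim\varepsilon^\eta .$$
If $t_l\le\eta\le r_l$, then (A.1) yields $w_l\gtrsim1$.

It remains to treat $h_l=\infty$ and $\eta>r_l$. Then $\eta>n/2$, so by Step 4 every block $l'$ with finite $h_{l'}$ vanishes. If $t_L<n/2$, only block $L$ is left, and $w_L\gtrsim1$. If $t_L=n/2$, blocks $L-1$ and $L$ are left. Here (A.1) and (A.2) give $w_{L-1}\lesssim w_L\lesssim w_{L-1}$, so both are $\gtrsim1$. ∎

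**Proof of Proposition 2.** Put $u=\nu-2\ge8n$ and $\bar y=\lfloor(n-t-\tfrac12)u\rfloor$. Define
$$\phi(j)=\begin{cases}6-j,&j\le1,\\ 1,&j=2,\\ 12-4j,&j\ge3,\end{cases}\qquad p(Q)=\begin{cases}6u+\phi(Q-nu),&Q\ge\bar y+2,\\ 2\nu\,p(Q+1),&Q\le\bar y+1.\end{cases}$$
Let $c(q)=q$ for $q\le u$, and let $c(u+1)=6u+1$ and $c(u+2)=8u-1$.

Demand is strictly decreasing, and the lowest feasible price is $6u+12-8n\ge5u+12$. Marginal costs take the values $1$, $5u+1$ and $2u-2$. Hence (W) holds and $s^*=\nu$. Put $S_1=\{u,u+1,u+2\}$ and $S_2=\{1\}$, and let $y$ denote the opponents' total output.

*Best responses.* If $y\le\bar y$, output $1$ earns $2\nu p(y+2)-1>\nu p(y+2)$. This exceeds the revenue of every other output, so $1$ is the unique best response.

If $y>\bar y$, output $1$ beats output $0$. For $1\le q<u$, raising output from $q$ to $q+1$ lowers the price by at most $4$, so it raises profit by at least $(5u+12)-4u-1>0$. All best responses therefore lie in $S_1$.

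If at least $t$ opponents produce $1$, then $y\le(n-1-t)u+2n\le\bar y$. If fewer than $t$ opponents play outside $S_1$, then $y\ge(n-t)u>\bar y$. This establishes (L1) and (L2) with $t_2=t$.

*Uniqueness of equilibrium.* The profile $(1,\dots,1)$ is a strict equilibrium. No equilibrium uses both blocks, because a firm producing $1$ would face a larger $y$ than a firm in $S_1$. Within $S_1^n$, write $y=(n-1)u+j$. Profits net of $6u^2-u$ are as follows.

| | $q=u$ | $q=u+1$ | $q=u+2$ |
|---|---|---|---|
| $j=0$ | $6u$ | $6u+4$ | $6u+3$ |
| $j=1$ | $5u$ | $2u$ | $5u+1$ |
| $j=2$ | $u$ | $u-1$ | $u-7$ |
| $j\ge3$ | $u\phi(j)$ | $(u+1)\phi(j)-3u-5$ | $(u+2)\phi(j)-3u-15$ |

The best response is $u+1$ at $j=0$, $u+2$ at $j=1$, and $u$ at $j\ge2$. If a firm plays $u+1$ in equilibrium, all others play $u$ and face $j=1$, a contradiction. If a firm plays $u+2$, some opponent plays $u+1$, which was just excluded. If all play $u$, each prefers $u+1$. So $S_1^n$ contains no equilibrium, and the game is admissible.

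*Long-run equilibria.* Part 1 is Lemma 3 with $L=2$.

For part 2, let $B$ be the set of states with profile in $S_1^n$. While fewer than $t$ firms play outside $S_1$, both rules prescribe actions in $S_1$, using (W) for $IM$. The process is then in $B$ one period later with probability $\gtrsim1$. Starting in $B$, it thus leaves with probability $O(\varepsilon)$, and reaches $t$ firms outside $S_1$ before returning with probability $O(\varepsilon^t)$.

From any state, $n-t$ mistakes into $S_1$, followed by an update of the other firms, lead to $B$. The expected time to reach $B$ is therefore $O(\varepsilon^{-(n-t)})$. It follows that
$$1-\mu_\varepsilon(B)=O(\varepsilon+\varepsilon^{2t-n})\to0 .$$ ∎

**Proof of Proposition 3.** Sufficiency follows from Proposition 1. For necessity put $t=\lceil\eta\rceil$. Then $d(\eta)=2t$ if $\eta$ is an integer, and $d(\eta)=2t-1$ otherwise.

(2) Let $d(\eta)\le n-1$ and take the game of Proposition 2. By Proposition 1(2), $Z_{BR}^0=Z_{BR}(n)$. If $\eta$ is not an integer, then $\eta<t\le n/2$, so the Nash equilibrium lies in $Z_{BR}^0$ but not in $Z_{BR}(\eta)$. If $\eta$ is an integer, then $\eta=t<n/2$, so $Z_{BR}(\eta)$ contains a non-Nash profile while $Z_{BR}^0$ does not.

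(1) Let $d(\eta)\le n$ and $S=\{0,1\}$. When $k$ opponents play $1$, let action $1$ pay $-2\max\{k-t+1,0\}$, and let action $0$ pay one unit more. Action $0$ is strictly dominant. When both actions are in use, action $1$ earns strictly more if at least $t$ firms play it, and strictly less otherwise.

Under imitation alone the absorbing profiles are $\mathbf 0$ and $\mathbf 1$. The passage from $\mathbf 0$ to $\mathbf 1$ takes $t$ mistakes, and the reverse passage takes $n-t+1$. Hence $\mathbf 1\in Z_{IM}^0$ if $2t\le n+1$, and $\mathbf 0\notin Z_{IM}^0$ if $2t\le n$.

Suppose $\eta$ is not an integer, so that $\eta<t$ and $2t\le n+1$. Both rules prescribe $0$ while fewer than $t$ firms play $1$. Passages from $\mathbf 0$ to $\mathbf 1$ therefore have frequency $O(\varepsilon^t)$. By the takeover path, reverse passages have frequency $\gtrsim\varepsilon^\eta\mu_\varepsilon(G_{IM},\mathbf 1)$. The two frequencies are equal, so $\mathbf 1\notin Z_{IM}(\eta)$.

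Suppose $\eta=t$, so that $2t\le n$. By Lemma 1 and dominance, $\mu^*(G_{BR},\mathbf 0)>0$. In the notation of the proof of Lemma 2, with $\rho=IM$, the takeover path then gives $e(\mathbf 0)\gtrsim\varepsilon^t$.

Now run $A_{IM}$ from $\mathbf 0$. Until $t$ firms play $1$ together, a firm plays $1$ only if its latest update was a mistake. At each date these events are independent across firms, and each has probability at most $\varepsilon$. A union bound gives
$$A_{IM}^s(\mathbf 0,\mathbf 0)\ge1-n\varepsilon-\tbinom nt\, s\,\varepsilon^t .$$
Summing over $s$ up to a small multiple of $\varepsilon^{-t}$, we obtain
$$m(\mathbf 0)\ge e(\mathbf 0)\sum_s(1-\kappa)^sA_{IM}^s(\mathbf 0,\mathbf 0)\gtrsim1 .$$
Hence $\mathbf 0\in Z_{IM}(\eta)$. In both cases $Z_{IM}(\eta)\ne Z_{IM}^0$. ∎

## Appendix B: Cournot games with a prescribed ladder

The following lemma turns a common-interest game with an added zero-sum term into a Cournot game.

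**Lemma 4.** *Let $X$ be finite, let $\alpha,\beta:X\to\mathbb R$, and let $\Phi:X^n\to\mathbb R$ be symmetric. Consider the payoffs*
$$v_i(x)=\Phi(x)+\sum_{j\ne i}\bigl[\alpha(x_i)\beta(x_j)-\beta(x_i)\alpha(x_j)\bigr].$$
*There is a Cournot game satisfying (W), with distinct outputs $q(z)$ for $z\in X$, in which every unilateral deviation that is strictly profitable under $v$ remains so. Moreover, $\beta(z)>\beta(z')$ implies $q(z)>q(z')$.*

**Proof.** Perturb $\beta$ slightly so that $\sum_j\beta(x_j)$ determines $x$ up to order. A small generic perturbation achieves this and preserves the finitely many strict inequalities involved. Abbreviate $\alpha_j=\alpha(x_j)$ and $\beta_j=\beta(x_j)$, and set
$$\Psi(x)=\Phi(x)-\sum_{j<k}(\alpha_j\beta_k+\beta_j\alpha_k).$$
Up to terms independent of $x_i$, we have $v_i=\Psi+2\alpha_i\sum_{j\ne i}\beta_j$.

For small $\delta,\sigma>0$, put $q(z)=1+\delta\beta(z)$ and $\Pi(x)=\prod_jq(x_j)$, and define
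$$p\Bigl(\sum_jq(x_j)\Bigr)=1+\frac{1+\sigma\bigl(\Psi(x)-\frac2\delta\sum_j\alpha_j\bigr)}{\Pi(x)},\qquad c(q(z))=q(z)-\frac{2\sigma}{\delta}\alpha(z).$$
The price is well defined because total output determines $x$ up to order. Substitution gives
$$\pi_i(x)\prod_{j\ne i}q(x_j)=1+\sigma\Bigl[\Psi(x)+2\alpha_i\sum_{j\ne i}\beta_j-\frac2\delta\sum_{j\ne i}\alpha_j+O(\delta)\Bigr],$$
where the error term does not depend on $\sigma$.

Fix $\delta$ so small that all strict gains under $v$ are preserved and that $\Pi=1+\delta\sum_j\beta_j+O(\delta^2)$ is strictly increasing in total output. As $\sigma\to0$, we have $p\to1+1/\Pi$ and $c(q)\to q$. For small $\sigma$, therefore, $p$ is positive and strictly decreasing, $c$ is strictly increasing, and (W) holds. ∎

**Proof of Proposition 4.** Let $X$ be the disjoint union of $\{z^W\}$ and blocks $X_1,\dots,X_L$, with the following values of $(\alpha,\beta)$.

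- The element $z^W$ has $(0,2)$.
- The block $X_{l^*}$ has one element, with $(0,0)$.
- Every other block has three elements, indexed by $0,1,2$ modulo $3$, with $(1,0)$, $(0,-1)$ and $(-1,1)$.

For a profile $x$, let $N_l(x)$ be the number of firms in $X_l$. Let $l(x)$ be the largest $l$ with $N_l(x)\ge t_l+1$. Put
$$\Phi(x)=4n\bigl(n\,l(x)+N_{l(x)}(x)\bigr),$$
and $\Phi(x)=0$ if there is no such $l$. Apply Lemma 4 and set $S_l=q(X_l)$. The largest output is $q(z^W)$, so $s^*=q(z^W)$.

*The ladder.* Fix the opponents' actions. Let $l$ be the largest index such that at least $t_l$ opponents play in $X_l$, and let $k$ be their number. An action in $X_l$ gives $\Phi=4n(nl+k+1)$. Any other action gives $\Phi\le4n(nl+k)$, since no block $l'>l$ can reach $t_{l'}+1$ users. The remaining part of $v_i$ has absolute value at most $2(n-1)$. Hence every action in $X_l$ is strictly better than every action outside it, and all Cournot best responses lie in $S_l$. This gives (L1) and (L2).

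*Uniqueness of equilibrium.* In an equilibrium every action lies in a block. Let $S_l$ be the highest block in use. By (L2), each of its users has at least $t_l$ opponents in $S_l$. The same is then true of every other firm, so by (L1) all firms play in $S_l$. For $l=l^*$ this profile is a strict equilibrium.

For $l\ne l^*$, the function $\Phi$ is constant on $X_l^n$. The pairwise term is rock–paper–scissors, in which $z+1$ wins one unit from $z$. Let $z$ be a most common action, used by $n_z\ge n/3$ firms. A firm playing $z-1$ gains $3n_z-n+1>0$ by moving to $z+1$. If no firm plays $z-1$, a firm playing $z$ gains $n-1>0$ by moving to $z+1$. By Lemma 4, $S_l^n$ contains no equilibrium. The game is therefore admissible.

For the last assertion take the thresholds $(0,a,b)$ and $l^*=2$, and apply Lemma 3 and Proposition 1(3). ∎
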